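# Bounded Memory Forces Omega-Regular Reward Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ω-regular reward machine asks an agent to satisfy an ω-regular specification with maximal probability and, subject to this, to maximise a discounted reward. The agent can do so near-optimally with an amount of memory that does not depend on the environment. We prove a converse. Replace the discounted reward by any bounded Borel objective that is continuous under late and sparse edits of the run. Suppose that a fixed number of memory states suffices for near-optimal control in all finite Markov decision processes. The memory may be randomised, may read states and actions, and may be redesigned for each environment and accuracy. Then one finite deterministic machine computes the objective, almost surely on every finite Markov chain. This machine extends an ω-regular reward machine by variable discounting, rewards that depend on acceptance, and a utility of its transition frequencies. Every such machine needs only bounded memory, so the characterisation is exact.

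## 1 Introduction

Standard reinforcement learning (RL) algorithms produce strategies that depend on the current state alone. To apply them to a goal that depends on the history, one places a finite-state interpreter between the environment and the learner. Reward machines [16] and automata for ω-regular specifications [11] are the two established kinds of interpreter. Hahn, Perez, Schewe, Somenzi, Trivedi, and Wojtczak [12] showed that each misses natural goals, and combined them into *ω-regular reward machines* (ω-RMs).

This raises the question of what is still missing. Interpreters can toss coins, carry parameters that are tuned to the environment, and leave nondeterministic choices to the agent. The construction in [12] uses all three devices. More ingenious uses might reach goals that look nothing like a reward machine.

This paper shows that, for objectives that tolerate sparse errors, they cannot. An interpreter of bounded size gives strategies of bounded memory, and we prove that bounded memory already forces the objective to be a reward machine.

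### 1.1 The Reach of Reward Programming

**Example 1 (Three Patrols).** A robot has to visit the four corners of an office infinitely often. Subject to this, we may want it to deliver coffee early, to divide its time evenly among the corners, or to stay far from every periodic schedule, so that an intruder cannot anticipate it. The first preference is a discounted reward. The second is not, but it is a function of four long-run averages. For the third, no reward scheme suggests itself. Section 4 shows that no interpreter of bounded size handles it, even without the patrolling constraint.

We find that three features have to be added to ω-RMs to make them complete.

- **Variable discounting.** Each transition has its own discount factor, which may be 1.
- **Contingent rewards.** A transition may pay different rewards on accepted and on rejected runs.
- **Long-run utility.** A run that is discounted only finitely often receives a final payment. This payment is an arbitrary bounded function of the frequencies of the machine's transitions.

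### 1.2 Contributions

Theorem 1 states that a robust objective, optimised under an ω-regular constraint, needs only bounded memory if, and only if, it is given by an ω-RM with these three features. In particular, whenever a bounded memory can be designed for each environment separately, one fixed automaton and one random bit serve all environments. We derive a necessary condition for reward translations of bounded size, and show that robustness cannot be dropped.

The main difficulty lies in the long run. There, no finite history affects the payoff, so a Myhill–Nerode argument finds no automaton. Moreover, randomised strategies can optimise non-convex utilities, which rules out a proof by separating hyperplanes. Instead, we hide small memory tests in a random process. An agent with little memory must fail some of them, and yet by assumption it loses almost no value. We choose the tests so that these failures steer the process towards a Markov chain on a fixed automaton.

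### 1.3 Related Work

The closest result is due to Kozachinskiy [13]: a payoff that is continuous in the prefix topology and has positional optimal strategies in all Markov decision processes is a discounted sum with letter-dependent discounts. That hypothesis excludes memory, liveness, and average rewards. Bowling et al. [6] derive variable discounting from axioms on preferences, and Shakerinava et al. [15] do so for lexicographic preferences over finite sequences. Section 3.2 adapts the idea behind these results.

For long-run objectives, Gimbert [10] gives a sufficient condition for positional optimality. Bouyer et al. [4] characterise, by monotony and selectivity conditions, when a *given* automaton suffices as the memory of pure optimal strategies. Bouyer, Randour, and Vandenhove [5] characterise the ω-regular languages by the existence of such an automaton for both players on infinite graphs. Memory that depends on the environment can be much stronger: in two-player games, two such states may suffice although no bounded memory that reads only letters does [14].

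Our proof borrows the steering step of Blackwell's approachability theorem [3], the replacement of a process by a Markovian one with the same flows [8], and averaging over Følner sets. The direction from machines to strategies combines the random switch of [12] with the two-phase strategies of [7].

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet. For a function $h$ and a distribution $\xi$ on the same finite set, $h(\xi)=\langle h,\xi\rangle$ is the mean of $h$. For a word $u$ and a distribution $\xi$ on words, $u\xi$ is the law of $uy$ with $y\sim\xi$. Norms are Euclidean unless marked otherwise.

### 2.1 Markov Decision Processes

A *Markov decision process* (MDP) has finitely many states and actions, an initial distribution, and, for each state $s$ and action available in $s$, a distribution over pairs of a letter and a successor state. A run thus emits a word in $\Sigma^\omega$. A transition that emits a longer word abbreviates a path through fresh states. A *chain* is an MDP with one action per state, so all chains are finite. We write $X_s$ for the law of the word that a chain emits from $s$. We refer to [2] for products and end-components.

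An *$m$-memory strategy* has $m$ memory states. Its initial memory depends on the initial state, its action depends on the current state and memory, and its next memory depends on the current memory and on the whole transition taken. All three choices may be random.

### 2.2 Omega-Regular Specifications with Objectives

A *specification* is a pair $(\mathcal A,f)$. Here $\mathcal A$ is a deterministic Muller automaton with state set $Q$ and language $L$. Whether it accepts $w$ depends on the set $\inf(w)$ of transitions that its run takes infinitely often. The *objective* $f\colon\Sigma^\omega\to\mathbb R$ is bounded and Borel. As in [12], acceptance takes precedence: a strategy is *$L$-optimal* if it maximises the probability of $L$.

**Definition 1 (Bounded memory).** We say that *$m$ memory states suffice* for $(\mathcal A,f)$ if, for every MDP, every $L$-optimal finite-memory strategy $\sigma$, and every $\varepsilon>0$, some $L$-optimal $m$-memory strategy $\tau$ satisfies $\mathbb E_\tau f\ge\mathbb E_\sigma f-\varepsilon$. The specification has *bounded memory* if this holds for some $m$.

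The competitor $\sigma$ has finite memory, so this requirement is weaker than near-optimality among all $L$-optimal strategies.

### 2.3 Robust Objectives

Let $\mathrm{ed}_n(w,w')$ be the least number of insertions and deletions that turn the first $n$ transitions of the run of $\mathcal A$ on $w$ into those of its run on $w'$. Put
$$d(w,w')=\limsup_n \mathrm{ed}_n(w,w')/n .$$
This pseudometric is a form of Feldman's $\bar f$-distance [9].

**Definition 2 (Robustness).** A sequence $w_1,w_2,\dots$ *approaches* $w$ if $d(w_k,w)\to0$ and, for all large $k$,

- $w_k$ and $w$ share their first $k$ letters, and
- from then on, the run on $w_k$ takes exactly the transitions in $\inf(w)$, each infinitely often.

The specification is *robust* if $f(w_k)\to f(w)$ whenever $(w_k)$ approaches $w$.

Every objective that is continuous in the prefix topology is robust. This covers bounded history-dependent rewards under any summable discounting. So is every objective that is continuous for $d$. After taking the product of $\mathcal A$ with the automata involved, so are indicators of ω-regular languages and average rewards of deterministic reward machines. Continuous combinations of robust objectives are robust.

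## 3 Extended Omega-Regular Reward Machines

**Definition 3 (Extended ω-RM).** An *extended ω-RM* $\mathcal R$ consists of

- a deterministic Muller automaton over $\Sigma$,
- a discount $\lambda(e)\in[0,1]$ and rewards $\rho^+(e),\rho^-(e)\in\mathbb R$ for each transition $e$, and
- a bounded function $\Upsilon$ on the distributions over transitions.

A transition is *undiscounted* if $\lambda(e)=1$. Both rewards must be zero on all transitions of every cycle of undiscounted transitions.

Let the run on $w$ be $e_1e_2\cdots$, and put $\Lambda_n=\lambda(e_1)\cdots\lambda(e_n)$. If the vector $\mathrm{freq}(w)$ of limit frequencies of the transitions exists, we define
$$\mathrm{val}_{\mathcal R}(w)=\sum_{n\ge1}\Lambda_{n-1}\,\rho^\pm(e_n)+\Lambda_\infty\,\Upsilon(\mathrm{freq}(w)).$$
The sign is $+$ if $w$ is accepted and $-$ otherwise. The series is absolutely and uniformly bounded, because no rewarded transition repeats between two discounted ones.

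We say that $\mathcal R$ *represents* $(\mathcal A,f)$ if it accepts $L$ and $f=\mathrm{val}_{\mathcal R}$ almost surely on every chain. The two then agree on all ultimately periodic words, and give the same value to every finite-memory strategy in every MDP. An ω-regular specification with a deterministic reward machine is the case where $\rho^+=\rho^-$ and $\lambda<1$ is constant.

**Theorem 1 (Completeness).** *For a robust specification $(\mathcal A,f)$, the following are equivalent.*

1. *It has bounded memory.*
2. *It is represented by an extended ω-RM.*
3. *There is a deterministic automaton over $\Sigma$ such that, in every MDP, the strategy $\tau$ of Definition 1 needs to remember only the state of this automaton and one bit, which is set once, at a random time.*

*If $m$ memory states suffice, the size of the machine is bounded in terms of $m$, $|Q|$, and $|\Sigma|$.*

Clearly (3) implies (1). Section 3.1 derives (3) from (2). Sections 3.2 and 3.3 derive (2) from (1). Only Section 3.3 uses robustness.

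### 3.1 From Machines to Strategies: One Additional Bit

We use a standard fact [1, Chapter 8]. Suppose that a strategy in a finite MDP with termination has finite expected duration. Then the stationary strategy that plays actions in proportion to their expected numbers of uses has the same expected state–action counts.

**Proposition 2.** *If an extended ω-RM $\mathcal R$ represents $(\mathcal A,f)$, then (3) holds with the automaton of $\mathcal R$.*

*Proof.* Let $\sigma$ be an $L$-optimal finite-memory strategy. Work in the product of the MDP with $\mathcal R$, and let $\pi(s)$ be the maximal probability of acceptance from $s$. Keep only the states and actions that $\sigma$ uses with positive probability.

After any history of positive probability, an $L$-optimal strategy accepts with probability $\pi$ of the current state. Hence all remaining actions preserve $\pi$ in expectation. Also, for $L$-optimal strategies, we may replace the contingent reward on a transition into $s'$ by the ordinary reward $\pi(s')\rho^++(1-\pi(s'))\rho^-$.

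*The second phase.* Let $K_1,\dots,K_r$ be the reachable recurrent classes under $\sigma$. List the entirely undiscounted ones first, in order of decreasing utility. Each $K_j$ projects to an end-component $E_j$, on which $\pi$ is 1 or 0 according to whether $K_j$ is accepting. Let $\tau_j$ be the stationary strategy on $E_j$ that plays actions in proportion to their frequencies in $K_j$. It is irreducible on $E_j$ and reproduces these frequencies.

Let $\tau_{\mathrm{end}}$ play $\tau_j$ for the least $j$ such that $E_j$ contains the current state, and play uniformly if there is none. It reaches some $E_j$ almost surely. From then on the index never increases, so the run has the frequencies and recurring transitions of some $K_{j'}$ with $j'\le j$. If $E_j$ is undiscounted, the run collects no further discount or reward, and receives at least the utility of $K_j$.

*The first phase.* Read $1-\lambda(e)$ as a probability of terminating after $e$. In each state of an undiscounted $E_j$, add a terminating action *switch*, which pays the utility of the first class containing that state. Follow $\sigma$ and switch on entering an undiscounted $K_j$. This has finite expected duration and earns at least $\mathbb E_\sigma f$. Hence a stationary strategy $\tau_{\mathrm{start}}$ does the same.

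Let $\tau$ follow $\tau_{\mathrm{start}}$ until it switches, or until a coin with bias $\eta>0$, tossed at each step, shows heads. Thereafter $\tau$ follows $\tau_{\mathrm{end}}$. The second phase starts almost surely and $\pi$ is a martingale, so $\tau$ is $L$-optimal. In the terminating process, the coin intervenes with probability $O(\eta)$. Thus $\mathbb E_\tau f\ge\mathbb E_\sigma f-O(\eta)$. ∎

### 3.2 From Strategies to Machines: Discounted Rewards

For the rest of Section 3, assume that $m$ memory states suffice. The next lemma describes the memory tests.

**Lemma 3 (Tests).**

1. *Let $Y$ be finite, and let $N\subseteq\mathbb R^Y$ be a subspace containing the constants. Suppose that, modulo $N$, the functions $h_0,\dots,h_m\in\mathbb R^Y$ are nonzero and none is a positive multiple of another. Then there are distributions $\xi_0,\dots,\xi_m$ on $Y$ with $h_i(\xi_j)<h_i(\xi_i)$ for $i\ne j$. Each function in $N$ has the same mean under all of them.*
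2. *Suppose that a state with actions $0,\dots,m$ is entered along one of $m+1$ paths. Let $P_{ij}$ be the probability that an $m$-memory strategy answers path $i$ with action $j$. Then $\sum_{i\neq j}P_{ij}\ge1$.*

*Proof.* For (1), project $h_i$ onto $N^\perp$ and normalise it to a unit vector $g_i$. The $g_i$ are distinct. Let $\xi_i$ be the uniform distribution plus $g_i/|Y|$, and apply the Cauchy–Schwarz inequality.

For (2), let $\alpha(j\mid k)$ be the probability of action $j$ in memory state $k$. Then $P_{ii}\le\sum_k\alpha(i\mid k)$, so $\sum_iP_{ii}\le m$. All entries together sum to $m+1$. ∎

For $q\in Q$, let $\mathcal X_q^+$ and $\mathcal X_q^-$ be the sets of laws of chains that $\mathcal A$, started in $q$, almost surely accepts and almost surely rejects. For a word $u$ leading to $q$, define
$$F_u(X)=\mathbb E_{w\sim X}f(uw)\qquad(X\in\mathcal X_q^+\cup\mathcal X_q^-).$$
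To *normalise* a bounded function on this union, subtract its infimum on each of the two parts, and then scale its supremum to 1 unless it has become zero. Let $\Phi_u$ be the normalisation of $F_u$.

**Proposition 4.** *The pairs $(q,\Phi_u)$ are the states of a deterministic automaton $\mathcal B$ with at most $(m+1)|Q|$ states. It has discounts and rewards as in Definition 3, and there are constants $a^\pm$ and $b\ge0$ such that*
$$F_u(X)=a^\pm+b\Big(\sum_{n\le|u|}\Lambda_{n-1}\rho^\pm(e_n)+\Lambda_{|u|}\Phi_u(X)\Big)\tag{1}$$
*for every word $u$ with run $e_1\cdots e_{|u|}$ and every $X\in\mathcal X_q^\pm$.*

*Proof.* Suppose that $u_0,\dots,u_m$ lead to $q$ and have distinct nonzero normalisations. Let $N$ consist of the functions that are constant on each part. Choose a finite set $Y$ of laws such that restriction to $Y$ is injective on the span of $N$ and the $F_{u_i}$. Lemma 3(1) gives $\xi_0,\dots,\xi_m$.

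Build an MDP that emits a uniformly chosen $u_i$ and enters a common state. There, action $j$ runs a chain drawn from $\xi_j$. All actions give the same probability of acceptance, so all strategies are $L$-optimal. By Lemma 3(2), every $m$-memory strategy falls short of the strategy that answers $i$ with $i$ by a fixed positive amount. This contradiction proves the bound on the number of states.

For a letter $c$, normalising $X\mapsto\Phi_u(cX)$ gives $\Phi_{uc}$, so the transitions are well defined. This normalisation reads
$$\Phi_u(cX)=\rho^\pm+\lambda\,\Phi_{uc}(X),\qquad\rho^\pm,\lambda\in[0,1].$$
We take $\lambda=0$ if $\Phi_{uc}=0$, and $\rho^\pm=0$ if the corresponding part is empty. Induction yields (1). Finally, rewards are nonnegative, so repeating an undiscounted cycle that carries a nonzero reward would make some $\Phi_u$ unbounded. ∎

Let $B$ be a strongly connected set of undiscounted transitions of $\mathcal B$. A *$B$-chain* is an irreducible chain whose states lie over states of $\mathcal B$, consistently with the letters, and whose transitions project onto $B$.

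If a state $s$ of a $B$-chain $C$ lies over $(q,\Phi)$, then $\Phi(X_s)$ is the mean of the corresponding quantities at the successors of $s$. By irreducibility it does not depend on $s$. We call it the *value* $v(C)$.

Now take any chain and its product with an automaton that refines $\mathcal B$. Once the run is in a recurrent class $K$, equation (1) gives the conditional expectation of $f$ given the history. By martingale convergence, almost surely
$$f=a^\pm+b\Big(\sum_{n\ge1}\Lambda_{n-1}\rho^\pm(e_n)+\Lambda_\infty v(K)\Big).\tag{2}$$
The last term is zero if $K$ contains a discounted transition. It remains to show that $v$ depends only on the frequencies of a finite automaton.

### 3.3 From Strategies to Machines: Long-Run Frequencies

Fix $B$ as above, its set $V$ of vertices, and a vertex $p\in V$. *Paths* are paths in $B$, and *loops* are possibly empty paths from $p$ to $p$. We identify a path with the word that it reads.

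Fix a word $u_*$ that leads $\mathcal B$ to $p$. Since $p$ lies on an undiscounted cycle, $\Phi_{u_*}\ne0$. So (1) gives constants $\alpha_0$ and $\alpha_1>0$ such that
$$F_{u_*y}(X_s)=\alpha_0+\alpha_1v(C)\tag{3}$$
for every loop $y$, every $B$-chain $C$, and every state $s$ of $C$ over $p$.

**Lemma 5 (Continuity).** *Let $C,C_1,C_2,\dots$ be $B$-chains started in states over $p$. If $C_k$ can be coupled with $C$ so that their runs are almost surely at distance at most $\delta_k$, where $\delta_k\to0$, then $v(C_k)\to v(C)$.*

*Proof.* Run $C$ from its starting state $s$, and let $w$ be its output preceded by $u_*$. Write $w=u_*y_kx_k$, where $y_k$ ends at the first visit to $s$ after time $k$. The suffix $x_k$ has law $X_s$ and is independent of $y_k$. Given $x_k$, draw an output $x_k'$ of $C_k$ from the coupling. Then the words $u_*y_kx_k'$ approach $w$ almost surely. Robustness, dominated convergence, and (3) give the claim. ∎

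Our couplings will cut the two runs into corresponding pieces and match equal transitions in order. If the unmatched transitions have asymptotic density at most $\delta$ relative to the length of one run, then $d\le2\delta$.

**Blocks.** Fix a loop $z$ that uses all of $B$. A *block chain* is a chain whose transitions are labelled by loops, where the label $w$ emits $zwz$. An irreducible block chain is a $B$-chain. For a finitely supported distribution $\mu$ on loops, $v(\mu)$ is the value of the one-state block chain with label law $\mu$.

**Counts.** Put $n=(m+1)|V|$. Let $\mathcal D_B$ be the product of *all* deterministic automata over the alphabet $B$ with states $1,\dots,n$ and initial state 1. One of them tracks the current vertex.

The *count* $c(u)$ of a path $u$ from $p$ records how often the run of $\mathcal D_B$ on $u$ takes each transition. It determines the length of $u$ and the last state of this run.

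For $w\sim\mu$, let $\phi(c)$ be the probability that $w$ has a prefix with count $c$. Let $\phi(c,e)$ be the probability that it has such a prefix followed by $e$. Define a distribution $\mu^\sharp$ on loops step by step: at count $c$, continue with $e$ with probability $\phi(c,e)/\phi(c)$, and stop with the remaining probability. By induction on length, $\mu^\sharp$ has the same numbers $\phi(c)$ and $\phi(c,e)$ as $\mu$. Thus $\mu^\sharp$ forgets everything about its past except the count.

We will show that this forgetting does not change the value. First, we show that any function that detects it gives rise to a memory test.

**Lemma 6.** *For every $\ell$ there is an $\ell'\ge\ell$ with the following property. Let $W$ be the set of loops of length at most $\ell'$, and let $h\in\mathbb R^W$. Suppose that $h(\mu)\neq h(\mu^\sharp)$ for some distribution $\mu$ on loops of length at most $\ell$. Then $h$ has a* test: *paths $u_0,\dots,u_m$ from $p$ to a common vertex, and distributions $\xi_0,\dots,\xi_m$ on paths from that vertex to $p$, such that all $u_i\xi_j$ are supported in $W$ and*
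$$h(u_i\xi_j)<h(u_i\xi_i)\qquad(i\ne j).$$

*Proof.* Let $\Pi$ be the set of paths from $p$ of length at most $\ell$, and put $\ell'=\ell+|V|+2|\Pi|+1$. Assume that $h$ has no test.

For $u\in\Pi$, let $h_u^k$ be the function $y\mapsto h(uy)$ on the paths of length at most $k$ from the end of $u$ to $p$, taken modulo constants. Write $u\sim_k u'$ if $u$ and $u'$ end in the same vertex and $h_u^k$ is a positive multiple of $h_{u'}^k$.

As $k$ grows, $\sim_k$ becomes finer and $\{u:h_u^k=0\}$ shrinks. So there is a $k$ with $|V|\le k\le|V|+2|\Pi|$ for which neither changes from $k$ to $k+1$. By Lemma 3(1), each vertex carries at most $m$ nonzero classes. Hence $\sim_k$ has at most $n$ classes.

Let $u\sim_ku'$ be shorter than $\ell$. Then $h_u^{k+1}=\kappa h_{u'}^{k+1}$ for some $\kappa>0$. Restriction gives $h_u^k=\kappa h_{u'}^k$ and $h_{ue}^k=\kappa h_{u'e}^k$ for every next transition $e$. Hence the classes form a deterministic automaton, which, once completed, is one of the factors of $\mathcal D_B$.

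The same identities show that $\|h_{ue}^k\|=\gamma\,\|h_u^k\|$, where $\gamma$ depends only on $e$ and the class of $u$. This also holds for the zero classes, because $h_u^k=0$ implies $h_u^{k+1}=0$ and thus $h_{ue}^k=0$. Consequently $c(u)$ determines both the class and the norm of $h_u^k$. It therefore determines $h_u^k$.

For each vertex $q$, fix a shortest path $y_q$ to $p$, so that $y_p$ is empty. If $u$ ends in $q$ and $e$ leads from $q$ to $q'$, then $h(ue\,y_{q'})-h(u\,y_q)$ is a function $\psi(c(u),e)$. Telescoping along a loop gives
$$h(\mu)=h(y_p)+\sum_{c,e}\phi(c,e)\,\psi(c,e).$$
The same formula holds for $\mu^\sharp$, which is a contradiction. ∎

The next proposition is the central step. We move a small ball of label laws from one distribution to the other, and use memory tests to keep the process inside it.

**Proposition 7 (Steering).** *Every finitely supported distribution $\mu$ on loops satisfies $v(\mu)=v(\mu^\sharp)$.*

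*Proof.* Let $\mu_0,\mu_1$ be $\mu,\mu^\sharp$ in either order. We prove $v(\mu_1)\le v(\mu_0)$. Take $W$ from Lemma 6, with $\ell$ bounding the lengths in the support of $\mu$. For a set $Z$ of distributions on $W$, let $\bar v(Z)$ be the supremum of $v(C)$ over the irreducible block chains $C$ in which the label law of *every* state lies in $Z$.

*Constants.* Fix $\eta\in(0,1)$. Let $\nu_i$ be the mixture of $\mu_i$, with weight $1-\eta$, and the uniform distribution on $W$. Put $r=\eta/(4|W|)$ and
$$H=\{h\in\mathbb R^W:\ \|h\|=1,\ \langle h,\nu_1-\nu_0\rangle\ge r\}.$$
By Lemma 6, every $h\in H$ has a test, and this test also works for all nearby functions. Since $H$ is compact, there is a $\beta>0$ such that every $h\in H$ has a test with
$$h(u_i\xi_j)\le h(u_i\xi_i)-\beta\qquad(i\neq j).\tag{4}$$
Choose $\theta>0$, and then an integer $N$, such that
$$(m+1)\theta\le2r,\qquad4(m+1)^2\theta\le r\beta,\qquad 8r/N+4/N^2\le r\theta\beta .$$

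For $0\le k\le N$, put
$$o_k=\nu_0+\tfrac kN(\nu_1-\nu_0),\qquad r_k=\big(2-\tfrac kN\big)r .$$
Let $Z_k$ be the convex set of distributions within distance $r_k$ of $o_k$. All entries of its members are at least $2r$. We claim that
$$\bar v(Z_{k+1})\le\bar v(Z_k)\qquad(0\le k<N).\tag{5}$$

*The MDP.* Let $C$ be an irreducible block chain with label laws in $Z_{k+1}$. We build an MDP that emits $u_*$ and enters a hub. The hub has one action for each state of $C$. Let $\zeta$ be the label law of that state.

If $\zeta\in Z_k$, the action emits $zwz$ with $w\sim\zeta$ and returns to the hub.

Otherwise, write $\zeta=o_k+\varrho h$ with $\|h\|=1$ and $r_k<\varrho\le r_k+2/N$. Then
$$r_k-\tfrac rN\ \ge\ \langle h,\zeta-o_{k+1}\rangle=\varrho-\tfrac1N\langle h,\nu_1-\nu_0\rangle ,$$
so $h\in H$. Take a test that satisfies (4). The action now behaves as follows.

- For each $i$, with probability $\theta$, it emits $zu_i$ and enters a test state. This state belongs to the action and does not depend on $i$. There, answer $j$ emits $yz$ with $y\sim\xi_j$ and returns to the hub.
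- With the remaining probability, it emits $zwz$ and returns to the hub, where $w$ follows the measure $\zeta-\theta\sum_iu_i\xi_i$. This measure is nonnegative because $(m+1)\theta\le2r$.

*Large memory.* If $u_i$ is always answered with $i$, each action produces exactly its label law $\zeta$. So a finite-memory strategy can simulate $C$. It stores the state of $C$, records the label produced, and draws the next state of $C$ conditionally on that label. By (3), it earns $\alpha_0+\alpha_1v(C)$.

*Small memory.* An $m$-memory strategy, observed at the hub, is a block chain on its memory states. Fix a memory state and a hub action that contains a test. The resulting label law is $\zeta+\chi$, where
$$\chi=\theta\sum_{i,j}P_{ij}\,(u_i\xi_j-u_i\xi_i).$$
Lemma 3(2) and (4) give $\langle h,\chi\rangle\le-\theta\beta$. Also $\|\chi\|\le2(m+1)\theta$. Therefore
$$\|\zeta+\chi-o_k\|^2\le\varrho^2-2\varrho\theta\beta+4(m+1)^2\theta^2\le(r_k+2/N)^2-r\theta\beta\le r_k^2 .$$
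So every hub action yields a label law in $Z_k$, whatever the memory state. By convexity, the label law of every memory state lies in $Z_k$. Conditioning on the path into a recurrent class and using (3), we see that the strategy earns at most $\alpha_0+\alpha_1\bar v(Z_k)$.

Every block contains $z$, so every run has exactly $B$ as its recurring transitions. Hence all strategies are $L$-optimal. Since $m$ memory states suffice, $v(C)\le\bar v(Z_k)$. This proves (5), and thus $v(\nu_1)\le\bar v(Z_N)\le\bar v(Z_0)$.

*Removing the noise.* Let $\eta\to0$, keeping $W$ fixed. All laws in $Z_0$ are within $O(\eta)$ of $\mu_0$ in total variation. A block chain with such laws can be coupled with independent $\mu_0$-blocks so that each pair of blocks differs with conditional probability $O(\eta)$. Blocks have bounded length, so the strong law for martingale differences gives $d=O(\eta)$ almost surely. Lemma 5 yields $\bar v(Z_0)\to v(\mu_0)$, and likewise $v(\nu_1)\to v(\mu_1)$. ∎

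The process $\mu^\sharp$ still remembers an unbounded count. We make the count uninformative by starting each block with a random offset.

Let $K$ be a $B$-chain whose states also lie, consistently, over states of $\mathcal D_B$ that are reachable by paths from $p$. Let $x$ be its vector of frequencies of the transitions of $\mathcal D_B$, and let $E$ be the support of $x$. Let $M_x$ be the chain on the states of $E$ that takes each outgoing transition $e$ with probability $M(e)$ proportional to $x(e)$. It is a $B$-chain that depends only on $x$. We put $M(e)=0$ outside $E$.

**Proposition 8 (Frequencies).** *We have $v(K)=v(M_x)$.*

*Proof.* Fix a state $s$ of $K$ over $p$, and let $q_0$ be its state in $\mathcal D_B$. For an integer $t$, let $\gamma_1,\dots,\gamma_g$ list all nonempty closed paths at $q_0$ in $E$ of length at most $t+2|E|$. Let $\mu_t$ be the law of
$$y\;\gamma_1^{n_1}\cdots\gamma_g^{n_g}\;\kappa\;y' ,$$
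where

- $y$ is a fixed loop that leads $\mathcal D_B$ from its initial state to $q_0$;
- the $n_i$ are independent and uniform in $\{1,\dots,t\}$;
- $\kappa$ is an independent run of $K$ from $s$ of length $tJ$; and
- $y'$ is a shortest path in $E$ back to $q_0$.

Here $J\ge1$ is an upper bound on the total length outside $\kappa$. Such a bound depends on $t$, but not on the length of $\kappa$.

*The values $v(\mu_t)$ tend to $v(K)$.* Pair each block with the run of $K$ that follows $\kappa$ and then continues until it is in $s$. The pairs are independent and identically distributed. They have length at least $tJ$ and $O(J)$ unmatched transitions in expectation. The strong law and Lemma 5 apply.

*The count is nearly uninformative.* With $\phi$ taken from $\mu_t$, we claim that, as $t\to\infty$,
$$\Delta:=\sum_{c,e}\big|\phi(c,e)-\phi(c)M(e)\big|=o(tJ).\tag{6}$$
Here $e$ ranges over the transitions of $\mathcal D_B$ that leave the last state of $c$. The difference inside the absolute value is the expectation of a sum over positions. A position contributes
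$$\mathbf 1[\text{the count so far is }c]\,\big(\mathbf 1[\text{the next transition is }e]-M(e)\big).$$
The positions outside $\kappa$ contribute at most $2(J+1)$ to $\Delta$.

Condition on $\kappa$, and cut it into $J$ windows of length $t$. Consider two positions of one window at which $\mathcal D_B$ is in the same state $q$. Their counts differ by the count of a closed path $\gamma$ at $q$ of length less than $t$. Let $\omega$ and $\omega'$ be shortest paths in $E$ from $q_0$ to $q$ and back. The count of $\gamma$ is the count of $\omega\gamma\omega'$ minus that of $\omega\omega'$, and each of these is empty or one of the $\gamma_i$.

Shifting one exponent $n_i$ by 1 changes its law by $2/t$ in $\ell^1$. Hence the conditional laws of the counts at the two positions differ by at most $4/t$ in $\ell^1$.

For each $q$, replace these laws by the law at the first visit to $q$ in the window. The window then contributes at most
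$$8+\sum_{e\in E}\big|N_e-N_{\mathrm{src}(e)}M(e)\big| ,$$
where $N_e$ counts the occurrences of $e$ in the window and $N_q$ counts the departures from $q$. By the ergodic theorem for $K$, this has expectation $o(t)$, uniformly over the finitely many states in which a window can start. Summing over the windows proves (6).

*The values $v(\mu_t^\sharp)$ tend to $v(M_x)$.* Generate a loop from $\mu_t^\sharp$ together with a run of $M_x$ from $q_0$. Whenever the loop has brought $\mathcal D_B$ to a state $q$ of $E$, first let $M_x$ run on its own until it is in $q$. Then draw the next steps of both from a maximal coupling. When the loop stops, let $M_x$ run until it is in $q_0$. Each step of $M_x$ has the correct conditional law.

The expected number of unmatched transitions of the loop is at most $\Delta$. The chain $M_x$ makes unmatched steps only in connection with one of these or with the end of the loop. Each such episode has expected length bounded by a constant that depends on $M_x$ alone.

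Repeating the construction independently gives pairs of pieces with $O(\Delta+1)$ unmatched transitions in expectation, including the two copies of $z$. Loops from $\mu_t^\sharp$ have the same expected length as loops from $\mu_t$, which is at least $tJ$. So (6), the strong law, and Lemma 5 give the convergence.

By Proposition 7, $v(\mu_t)=v(\mu_t^\sharp)$ for all $t$. Hence the two limits are equal. ∎

*Proof of Theorem 1.* It remains to assemble the machine for (1)$\Rightarrow$(2). For each strongly connected set $B$ of undiscounted transitions, run a copy of $\mathcal D_B$ alongside $\mathcal B$. The copy starts when $\mathcal B$ is in the chosen vertex of $B$. It is stopped by any transition outside $B$, and restarts at the next visit to that vertex. The product of these automata inherits acceptance from $\mathcal A$, and discounts and rewards from $\mathcal B$. Its size is bounded in terms of $m$, $|Q|$, and $|\Sigma|$.

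Let $K$ be a reachable undiscounted recurrent class of the product of a chain with this automaton. Its frequency vector determines its set $B$ of transitions of $\mathcal B$. The copy of $\mathcal D_B$ is running throughout $K$, so the vector also determines $x$. By Proposition 8, it determines $v(K)$.

Let $\Upsilon$ map this vector to $b\,v(K)$, and let it be zero on vectors that do not arise in this way. Multiply all rewards by $b$, and add $a^\pm$ on the transitions out of a fresh copy of the initial state. By (2), the resulting machine represents $(\mathcal A,f)$. ∎

## 4 Consequences for Reward Translation

Call an *interpreter* any finite-state device that reads the transitions of an MDP and emits rewards. It may toss coins and leave choices to the agent. A stationary strategy on the product with an $m$-state interpreter induces an $m$-memory strategy on the MDP. Theorem 1 therefore limits all such schemes at once.

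**Corollary 9.** *Let $(\mathcal A,f)$ be robust, and fix $m$. Suppose that, for every MDP and every $\varepsilon>0$, there is an interpreter with at most $m$ states whose product with the MDP has a stationary strategy that is $L$-optimal and, subject to this, $\varepsilon$-optimal for $f$. Then an extended ω-RM represents $(\mathcal A,f)$.*

For pure long-run objectives, the theorem takes a simple form.

**Corollary 10.** *Let $(\mathcal A,f)$ be robust, with $L=\Sigma^\omega$ and $f$ prefix-independent. It has bounded memory if, and only if, $f$ is, almost surely on every chain, a fixed function of the transition frequencies of a finite deterministic automaton.*

*Proof.* All $F_u$ coincide. So either $b=0$ in (2), or all transitions of $\mathcal B$ are undiscounted and unrewarded. The construction in the proof of Theorem 1 then gives the stated form. The converse is Proposition 2. ∎

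A function of transition frequencies cannot distinguish chance from routine. When a finite automaton reads fair coin tosses over $\{a,b\}$, its frequencies almost surely form a rational circulation on a bottom component. Clearing denominators and taking an Euler circuit gives an ultimately periodic word with the same frequencies. Both letters recur in this word.

**Example 2 (Irregular Patrol).** Let $\Sigma=\{a,b\}$, and let $\mathcal A$ have one state and accept every word. Let $f(w)$ be the infimum of $d(w,w')$ over the ultimately periodic words $w'$. This objective is Borel, prefix-independent, and 1-Lipschitz for $d$, and hence robust. It vanishes on ultimately periodic words.

For a small $\delta>0$ and all large $n$, at most $2^{n/2}$ words of length $n$ lie within $\delta n$ edits of a given word. By the Borel–Cantelli lemma, $f\ge\delta$ almost surely on fair coin tosses. So $f$ is not a function of frequencies. By Corollary 10, neither maximising nor minimising $f$ is possible with bounded memory, and no interpreter of bounded size exists for either task.

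**Example 3 (Robustness Is Needed).** With the same $\mathcal A$, let $f(w)=1$ if $w$ contains arbitrarily long blocks of $a$'s, and $f(w)=0$ otherwise. Almost every run settles in a maximal end-component, and it can earn 1 only if that component has a cycle of $a$-transitions. In such a component, uniformly random play earns 1 almost surely. A positional strategy reaches these components with maximal probability. Hence one memory state suffices.

However, $f$ is almost surely 1 on fair coin tosses, and 0 on every ultimately periodic word in which $b$ recurs. Suppose that an extended ω-RM represents $f$. After any prefix, the continuations $a^\omega$ and $b^\omega$ have values that differ by 1, so no reachable cycle is discounted. Once the run is in a bottom component, its remaining value therefore depends only on the frequencies. The Euler circuit gives a contradiction.

## 5 Conclusion

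Among robust objectives under ω-regular constraints, bounded memory and representation by an extended ω-RM are the same property. Nondeterminism, randomisation, and knowledge of the environment may make an interpreter smaller, but they do not enlarge the class of such objectives that an interpreter of bounded size can serve.

Two questions remain open. Our machine is a product of all small automata, and we do not know the optimal blow-up. We also do not classify bounded-memory objectives that, like Example 3, react to events of vanishing frequency. For these, Proposition 4 still identifies the discounted part.
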